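# A Fourth-Root Law: Limited-Context Bias versus Context Variation for Tabular Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a tabular foundation model has two components: context variation, which resampling is designed to measure, and limited-context bias. We ask how many standard errors the bias can reach when pretraining is exact, so that the model returns the posterior mean under an arbitrary prior over tasks. In Gaussian regression with a polynomial learning curve, the worst case is of order $(N\log n)^{1/4}$, where $n$ is the context size and $N\le n$ is the effective dimension of the task class. Here squared bias and variance are averaged over the prior and over context sizes of order $n$. The upper bound follows from an inequality that limits how fast a Bayes rule with small variance can learn. Priors built from random codes attain the bound, including the logarithm, for every $N=n^\gamma$ with $0<\gamma<1$. We also study the TabCUQ interval, whose coverage has been established for a kernel-regression analogue. For one exactly pretrained model, its coverage tends to zero along most context sizes, on almost every pretraining task and query, even with $\exp(cN)$ perturbations.

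## 1 Introduction

Pretrained networks such as TabPFN are increasingly used to estimate conditional means from small tables (Hollmann et al., 2025). The user supplies a labeled context and a query, and the network returns an estimate. A chemist may compare this estimate with a required reaction yield, and a clinician may compare the estimates for two treatments. Both need to know how far the estimate may lie from its target.

Shi, Liu and Guo (2026) separate this distance into *context variation*, the fluctuation of the estimate across contexts, and *limited-context bias*, the gap between its average and the truth. Their procedure, TabCUQ, perturbs the outcomes and uses the largest resulting change in the estimate as a cushion for the bias. They justify the cushion for kernel regression, where a rate-optimal bandwidth keeps the bias within a bounded number of standard errors. They do not claim a guarantee for pretrained models.

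A pretrained model has no bandwidth that balances the two components. Its population training loss is minimized by the posterior predictive distribution under a prior over tasks (Müller et al., 2022), so the balance is decided by that prior. This raises a basic question: if pretraining succeeds perfectly and the task is drawn from the pretraining prior, how large can limited-context bias be relative to context variation?

### 1.1 Main results and contributions

We obtain three results. First, we bound the progress of a Bayes rule by its variance. If $R_n$ is its risk and $V_n$ its average variance, then
$$
R_{n-k}-R_n\le 8V_n+n^{-A}\qquad\text{for}\qquad k\le \frac{cn}{\sqrt{N\log n}},
$$
for any fixed $A$. With a polynomial learning curve, the bias is therefore at most of order $(N\log n)^{1/4}$ standard errors on average. Without any restriction on the complexity of the bounded tasks, the bound is $(n\log n)^{1/4}$.

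Second, we construct priors that attain this order at every large context size. The tasks can be smooth. Over $\beta$-Hölder balls on the unit interval, the worst-case exponent of $n$ in the ratio is exactly $1/(8\beta+4)$.

Third, we show that the kernel guarantee for TabCUQ does not extend to all exactly pretrained models. For one prior, the interval is exponentially short while the estimation error is polynomially large.

### 1.2 Relation to existing work

Lower bounds on variance usually start from a constraint on bias. Low (1995) and Derumigny and Schmidt-Hieber (2023) show that uniformly small bias over a rich parameter class forces a large variance. A pretrained rule satisfies no such constraint, and its prior may be concentrated on a discrete set. Knapik, van der Vaart and van Zanten (2011) compare bias, variance and posterior spread for Gaussian priors, where the estimator is linear. To our knowledge, the worst-case ratio over general priors has not been determined before.

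For prior-data fitted networks, Nagler (2023) studies when variance and bias vanish. Fortini et al. (2026) and Strebl and Jahn (2026) recover posterior uncertainty from the response of a model to additional rows. Posterior variance measures total error, whereas our question concerns its division into two parts.

The closest technical antecedent is sample amplification (Axelrod et al., 2020, 2024; see also Feldman et al., 2026). We borrow from Axelrod et al. the device of shuffling synthetic rows into a sample, and the associated scale $n/\sqrt N$. Wilson (2002) uses a related idea to bound the width of phase transitions from below. Amplification bounds a difference of risks by a statistical distance. Our step is to combine it with the projection property of posterior means, which bounds that difference by the estimator's own variance.

Our examples use random coding and soft covering (Han and Verdú, 1993), normal approximation of the information density (Polyanskiy, Poor and Verdú, 2010), and superposition (Cover, 1972). Their abrupt learning is an all-or-nothing transition of the kind studied by Reeves, Xu and Zadik (2019). We prove the versions that we need.

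## 2 Context Uncertainty under Exact Pretraining

### 2.1 Basics of the pretrained rule

A task is a regression function $\mu$ drawn from a prior $\pi$. Given $\mu$, the context $D_n=\{(X_i,Y_i)\}_{i=1}^n$ has independent rows with law $P_\mu$, defined by
$$
X_i\sim P_X,\qquad Y_i=\mu(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1)\ \text{independent of }X_i .
$$
The design law $P_X$ is common to all tasks, and $\|\cdot\|$ is the $L^2(P_X)$ norm. On any context, the exactly pretrained model returns
$$
\widehat\mu_n(x)=\frac{\int f(x)\exp\{-\frac12\sum_i(Y_i-f(X_i))^2\}\,\pi(df)}{\int \exp\{-\frac12\sum_i(Y_i-f(X_i))^2\}\,\pi(df)}.\tag{1}
$$
Fix a query $x$ and let $m_n(\mu)=\mathbb E[\widehat\mu_n(x)\mid\mu]$. We measure context variation and squared limited-context bias by
$$
V_n=\mathbb E\{\widehat\mu_n(x)-m_n(\mu)\}^2,\qquad S_n=\mathbb E\{m_n(\mu)-\mu(x)\}^2 .
$$
The Bayes risk $R_n=V_n+S_n$ is nonincreasing in $n$, and we call it the *learning curve*. The ratio $(S_n/V_n)^{1/2}$ is the bias in units of standard errors.

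Posterior means form a martingale. Hence, for any statistic $T$ computed from $D_{n-k}$ and independent randomness,
$$
R_{n-k}-R_n=\mathbb E\{\widehat\mu_n(x)-\widehat\mu_{n-k}(x)\}^2\le \mathbb E\{\widehat\mu_n(x)-T\}^2.\tag{2}
$$

### 2.2 The TabCUQ interval

TabCUQ splits the rows into five nearly equal folds. Let $\widehat Y_i$ be the out-of-fold prediction at $X_i$, and let $e_i$ be the residual $Y_i-\widehat Y_i$ minus the mean residual. With independent random signs $v_{i,b}$, the $b$th perturbed context has outcomes $\widehat Y_i+v_{i,b}e_i$, for $b=1,\dots,B$.

Applying (1) to these contexts gives $B$ estimates at $x$. Let $\widehat s(x)$ be their standard deviation and $\widehat r(x)$ their largest distance from $\widehat\mu_n(x)$. The interval is
$$
C_\alpha(D_n;x)=\widehat\mu_n(x)\pm\{z_{1-\alpha/2}\,\widehat s(x)+\widehat r(x)\}.
$$

### 2.3 Challenges of comparing the two components

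An upper bound on variance is immediate. The inequality of Efron and Stein (1981), applied given $\mu$, combines with (2) to give $V_n\le n(R_{n-1}-R_n)$. Gaussian priors suggest that this bound is tight. If a $N(0,\lambda)$ coefficient is observed with noise variance $1/n$, then $R_n=\lambda/(1+n\lambda)$ and $V_n=-n\,dR_n/dn$ exactly.

To control bias we need the opposite direction, and a polynomial learning curve alone does not supply it. For example, a kernel estimator with bandwidth $n^{-\delta}$ has polynomial risk, yet its bias can approach $\sqrt n$ standard errors when $\delta$ is small. The argument must therefore use Bayes optimality, without any structural knowledge of the prior.

## 3 Method

### 3.1 Padding the context

Suppose that $V_n$ is small, so that $\widehat\mu_n(x)$ is nearly determined by the task. Any context that resembles a genuine one should then produce nearly the same estimate. If we can build such a context from only $n-k$ rows, (2) shows that the last $k$ rows contribute little. Algorithm 1 gives the construction, which is used only in the proof.

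> **Algorithm 1. The padded estimate**
>
> **Input:** Rows $D_{n-k}$ with $k\le n/2$, a query $x$, and a finite set $\mathcal G$ of functions.
>
> **Step 1:** Select $\widetilde\mu\in\mathcal G$ by least squares on the first $\lfloor n/2\rfloor$ rows.
>
> **Step 2:** Draw $k$ independent rows from $P_{\widetilde\mu}$ and append them to $D_{n-k}$.
>
> **Step 3:** Apply (1) to the resulting $n$ rows and return the estimate $\widehat\mu^{\rm pad}_n(x)$.

### 3.2 Priors with abrupt learning

To make variance small relative to bias, we draw the task from a long list of random functions. Below a critical context size, the data say almost nothing about which entry was drawn. Above it, they identify the entry. The estimate is nearly deterministic in both regimes and varies only within a window of about $n/\sqrt N$ context sizes.

The window narrows by a further factor $\sqrt{\log n}$ when the target depends on whether the entry came from a second, rarely used list. Mixing over critical sizes then produces a power-law learning curve. For the coverage result, we instead add infinitely many lists of decreasing amplitude, so that every task always has an unlearned part.

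## 4 Theory

**Assumption 1 (Task class).** Every task satisfies $\sup_u|\mu(u)|\le1$. There are $\gamma\in(0,1]$ and $K\ge1$ such that, for every $n$, the tasks can be covered by at most $\exp(KN)$ balls of radius $K\sqrt{N/n}$ in $L^2(P_X)$, where $N=n^\gamma$.

We call $N$ the *effective dimension*. The covering condition always holds with $\gamma=1$. For a $\beta$-Hölder ball on $[0,1]^d$, the classical entropy bound $O(\delta^{-d/\beta})$ at radius $\delta$ gives $\gamma=d/(2\beta+d)$.

**Theorem 1 (A lower bound on context variation).** *Under Assumption 1, for every $A>0$ there are $c>0$ and $n_0$, depending only on $(\gamma,K,A)$, such that at every query and for all $n\ge n_0$,*
$$
R_{n-k}-R_n\le 8V_n+n^{-A}\qquad\text{whenever}\qquad 0\le k\le \frac{cn}{\sqrt{N\log n}}.\tag{3}
$$

Theorem 1 requires no regularity of the prior or of its learning curve. For polynomial learning curves, it bounds the bias.

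**Corollary 1 (The fourth-root law).** *Suppose that Assumption 1 holds and $R_n\asymp n^{-b}$ for some $b>0$. For every sufficiently large integer $\lambda$, there is a constant $C$ such that, for all large $n$,*
$$
\left(\frac{\sum_{n<t\le\lambda n}S_t}{\sum_{n<t\le\lambda n}V_t}\right)^{1/2}\le C\,(N\log n)^{1/4}.\tag{4}
$$
*If also $R_{n-1}-R_n\gtrsim R_n/n$, then $(S_n/V_n)^{1/2}\le C(N\log n)^{1/4}$ for all large $n$.*

The next theorem shows that (4) is sharp up to its constant.

**Theorem 2 (Sharpness).** *Let $P_X$ be uniform on $[0,1]$, let $x=1/2$, and suppose that*
$$
0<\gamma<1,\qquad 0<\beta<\frac{1-\gamma}{2\gamma},\qquad b>\frac{2\beta(1+\gamma)}{2\beta+1}.
$$
*There is a prior on a $\beta$-Hölder ball that satisfies Assumption 1 with this $\gamma$, for which $n^bR_n$ has a positive finite limit and, for some $c>0$,*
$$
(S_n/V_n)^{1/2}\ge c\,(N\log n)^{1/4}\qquad\text{for all large }n.
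$$

Taking $\beta$ small makes every $b>0$ admissible, so the worst-case ratio does not depend on the exponent of the learning curve. Fixing $\beta$ and letting $\gamma\uparrow1/(2\beta+1)$ gives the exponent $1/(8\beta+4)$ for Hölder balls. Letting $\gamma\uparrow1$ shows that the exponent $1/4$ is optimal over all bounded priors. We do not claim that the logarithm is needed at these two endpoints.

The averages in Theorem 2 are dominated by tasks of small prior probability. Our last result concerns almost every task. For an integer $\rho>2^{24}$, define
$$
\mathcal N_\rho=\mathbb N\cap\bigcup_{j\ge1}\,[\,2^{12}\rho^j,\ 2^{-12}\rho^{j+1}\,].
$$
This set has logarithmic density $1-24/\log_2\rho$, which is close to one when $\rho$ is large.

**Theorem 3 (Pointwise coverage and interval width).** *Let $P_X$ be uniform on $[0,1]$, let $0<\gamma<1$, and let $\rho$ be sufficiently large. There are $c>0$ and a prior on a Hölder ball of some positive order, satisfying Assumption 1, with the following property. For $\pi$-almost every $\mu$, almost every $x$, every $\alpha\in(0,1)$ and any budgets $2\le B\le e^{cN}$,*
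$$
\mathbb P_\mu\Big\{\operatorname{length}C_\alpha(D_n;x)\le e^{-cN}\ \text{ and }\ |\widehat\mu_n(x)-\mu(x)|\ge c\sqrt{N/n}\Big\}\longrightarrow1
$$
*as $n\to\infty$ in $\mathcal N_\rho$. In particular, coverage tends to zero along $\mathcal N_\rho$.*

For kernel regression at a rate-optimal bandwidth, Shi, Liu and Guo (2026) obtain coverage whenever $B\to\infty$. Theorem 3 shows that exact pretraining and a correct prior do not imply the same conclusion. Our priors are constructed for this purpose and the constants are large. The results do not determine how any released network behaves at practical context sizes.

## AI use statement

This paper was written by an AI system. It reports no experiments.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Throughout the appendices, the positive constants $c$ and $C$ may change from line to line.

**Lemma 1 (Least-squares selection).** *Let $\mu$ and all members of a finite set $\mathcal G$ be bounded by one, and suppose that some $g_0\in\mathcal G$ has $\|g_0-\mu\|\le\delta/2$. The least-squares choice $\widetilde\mu\in\mathcal G$ from $m$ rows satisfies*
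$$
\mathbb P_\mu(\|\widetilde\mu-\mu\|\ge\delta)\le|\mathcal G|e^{-cm\delta^2}
$$
*for an absolute constant $c$.*

*Proof.* The argument is standard. Take $g\in\mathcal G$ with $s=\|g-\mu\|\ge\delta$, and put $\zeta=(Y-g(X))^2-(Y-g_0(X))^2$. Then $\mathbb E\zeta\ge3s^2/4$ and $|\zeta|\le|g(X)-g_0(X)|(2|\varepsilon|+4)$. Hence $\mathbb E|\zeta|^q\le q!\,C^qs^2$ for all integers $q\ge2$. By Bernstein's inequality, $g$ fits at least as well as $g_0$ with probability at most $e^{-cms^2}$. Sum over $g$. ∎

### A.1 Proof of Theorem 1

**Step 1: the pilot estimate.** Let $\mathcal G$ consist of the centers in Assumption 1, truncated to $[-1,1]$. By Lemma 1, the error $\Delta=\widetilde\mu-\mu$ in Algorithm 1 satisfies
$$
\|\Delta\|^2\le CN/n\tag{5}
$$
with probability at least $1-e^{-N}$. Condition on $\mu$ and the first $\lfloor n/2\rfloor$ rows, and suppose that (5) holds.

The remaining $m=\lceil n/2\rceil$ rows of the padded context are independent. Of these, $k$ have law $P_{\widetilde\mu}$ and the others have law $P_\mu$. Let $\ell_1,\dots,\ell_m$ be the values at these rows of
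$$
\ell=\frac{dP_{\widetilde\mu}}{dP_\mu}=\exp\{\Delta(X)(Y-\mu(X))-\Delta(X)^2/2\},
$$
and let $\bar\ell$ be their average.

**Step 2: concentration of $\bar\ell$.** Under $P_\mu$, we have $\mathbb E\ell=1$ and $\mathbb E\ell^2=\mathbb Ee^{\Delta(X)^2}$. Under $P_{\widetilde\mu}$, we have $\mathbb E\ell=\mathbb Ee^{\Delta(X)^2}$ and $\mathbb E\ell^2=\mathbb Ee^{3\Delta(X)^2}$. Since $|\Delta|\le2$, (5) gives, for $k\le n/\sqrt N$,
$$
\sum_i\mathbb E(\ell_i-1)\le CkN/n\le C\sqrt N,\qquad \sum_i\mathbb E(\ell_i-1)^2\le CN.
$$
Each $\log\ell_i$ is at most $2|Z_i|+2$ for a standard normal $Z_i$. Thus, for large $n$, all $\ell_i$ are at most $N^{1/4}$ except with probability $n^{-A-1}$. Truncation at $N^{1/4}$ preserves both displayed bounds. Bernstein's inequality for the truncated variables yields
$$
\mathbb P\Big\{\sum_i(\ell_i-1)>C_A\sqrt{N\log n}\Big\}\le2n^{-A-1}
$$
for some $C_A\ge1$. Take $c=1/(2C_A)$ in (3). The event $E=\{k(\bar\ell-1)\le1\}$ then has probability at least $1-2n^{-A-1}$.

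**Step 3: change of measure.** Shuffle the $m$ rows uniformly, which changes neither $E$ nor the estimate (1). The density of the shuffled rows relative to $P_\mu^{\otimes m}$ is
$$
\binom mk^{-1}\sum_{|I|=k}\ \prod_{i\in I}\ell_i\ \le\ \bar\ell^{\,k}\ \le\ e^{k(\bar\ell-1)},
$$
by Maclaurin's inequality. It is at most $e$ on $E$.

Apply this bound to the squared distance between the estimate and $m_n(\mu)$. When $E$ or (5) fails, bound that squared distance by $4$. Removing the conditioning gives
$$
\mathbb E\{\widehat\mu_n^{\rm pad}(x)-m_n(\mu)\}^2\le eV_n+12n^{-A-1}.
$$
Finally, use (2) with $T=\widehat\mu_n^{\rm pad}(x)$ and insert $m_n(\mu)$:
$$
R_{n-k}-R_n\le2V_n+2eV_n+24n^{-A-1}.
$$
Since $2+2e<8$, this proves (3). ∎

### A.2 Proof of Corollary 1

Take $A=b+2$ and $k=\lfloor cn/\sqrt{N\log n}\rfloor$. For large $n$, this $k$ is admissible in (3) at every size $t\ge n$. Summing (3) and using monotonicity of the risk gives
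$$
k(R_n-R_{\lambda n-k})\le\sum_{n<t\le\lambda n}(R_{t-k}-R_t)\le8\sum_{n<t\le\lambda n}V_t+\lambda n^{-b-1}.
$$
If $\lambda$ is large, then $R_{\lambda n-k}\le R_n/2$. Therefore $\sum_tV_t\ge kR_n/32$ for large $n$, while $\sum_tS_t\le\lambda nR_n$. This proves (4).

Under the additional condition, $R_{n-k}-R_n\gtrsim kR_n/n$. The last assertion then follows directly from (3). ∎

## Appendix B. Proof of Theorem 2

### B.1 Construction

Choose $\eta>0$ with $\gamma+\eta<1$ and $\beta(\gamma+\eta)\le(1-\gamma)/2$. Then choose $0<\kappa\le\min(\gamma,\eta)/7$ so small that
$$
b_0:=\frac{2\beta(1+\gamma+2\kappa)}{2\beta+1}+\kappa<b.
$$
The prior has one component for each integer $\nu\ge\nu_0$, where $\nu_0$ is a large constant. Component $\nu$ has weight $w_\nu\propto\nu^{b_0-b-1}$ and parameters
$$
a=\nu^{(\gamma-1)/2},\qquad M=\lceil\nu^{\gamma+\eta}\rceil,\qquad p=\nu^{-\kappa},\qquad h=\nu^{-(1+\gamma+2\kappa)/(2\beta+1)},
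$$
$$
\sigma=a\sqrt\nu=\nu^{\gamma/2},\qquad \omega=\lceil\nu^{1-\gamma/2}/\sqrt{\log\nu}\rceil,\qquad J=\lceil\log^2\nu\rceil .
$$
We add the subscript $\nu$ when needed.

Fix a smooth function $\varphi$ with compact support in $(0,1)$, $\varphi(1/2)=1$ and $\int\varphi^2=3$. A task has three parts with disjoint supports.

- The *label* $f_\nu=c_0\sum_{i\ge0}\nu^{(i)}e^{-\sqrt i}\chi_i$ records the binary digits $\nu^{(i)}$ of $\nu$. Here $\chi_i$ is $\varphi$ with its argument rescaled to $(\frac1{i+4},\frac1{i+3})$, and $c_0>0$ is chosen so that $|f_\nu|\le1/2$ for all $\nu$.
- The *spike* $\psi(u)=h^\beta\varphi\{\frac12+(u-\frac12)/h\}$ carries the value at the query.
- The *code* is $g_\xi=a\sum_{j=1}^M\xi_j\varphi_j$ for a word $\xi\in\{\pm1\}^M$. The functions $\varphi_j(u)=\varphi(3Mu-2M-j+1)$ have disjoint supports in $[2/3,1]$ and satisfy $\|\varphi_j\|^2=1/M$.

Given two lists $\mathcal C_0,\mathcal C_1$ of words, component $\nu$ draws $\theta\sim\operatorname{Bernoulli}(p)$, draws $\xi$ uniformly from $\mathcal C_\theta$, and returns
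$$
\mu=f_\nu+\theta\psi+g_\xi .
$$
Thus $\mu(1/2)=h^\beta\theta$, and $|\mu|\le1$ when $\nu_0$ is large. All tasks lie in one $\beta$-Hölder ball, because each is a sum of disjoint smooth bumps whose heights are at most a constant times the $\beta$th power of their widths.

### B.2 The transition in one component

Let $r(n)$ be the squared-error Bayes risk for $\theta$ within component $\nu$, so that $r(0)=p(1-p)$. Define
$$
d(n)=\begin{cases}r(0)-r(n),&n<\nu,\\ r(n),&n\ge\nu.\end{cases}
$$

**Lemma 2 (A narrow transition).** *There are lists of size at most $2\exp(\nu^\gamma)$ such that, with constants independent of $\nu$,*

1. *$d(n)\le Cp\,(e^{-c|n-\nu|/\omega}+p)$ for all $n$;*
2. *$d(n)\le Cp^2/\sigma$ if $|n-\nu|\ge J\omega$;*
3. *$d(n)\le\exp(-cn^\gamma)$ if $n\ge C\nu$.*

*Proof.* In Steps 1–3 we omit the spike and take $n\le2\nu$. We call a quantity *negligible* if it is smaller than every power of $1/\nu$.

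**Step 1: the information density.** Put
$$
s_j=a^2\sum_i\varphi_j(X_i)^2,\qquad T_j=a\sum_i\varphi_j(X_i)Y_i .
$$
Given the design and $\xi$, the $T_j$ are independent $N(s_j\xi_j,s_j)$ variables. Let $\mathbb P_0$ be the model in which $\xi$ is uniform on the whole cube. The density of the context under a fixed word $\xi$, relative to its $\mathbb P_0$ marginal, is $e^{\imath(\xi)}$, where
$$
\imath(\xi)=\sum_j(\xi_jT_j-\log\cosh T_j).
$$
Write $\imath$ for the value at the true word, and put $\mathcal I(n)=\mathbb E_0\imath$. By binomial concentration, except with negligible probability,
$$
\max_js_j\le C\nu^{-\eta}.\tag{6}
$$

We have $\mathbb E_0[\imath\mid X]=\sum_jI(s_j)$, where $I(s)$ is the mutual information between a uniform sign $\xi_1$ and $T\sim N(s\xi_1,s)$. The identity of Guo, Shamai and Verdú (2005) states that $I'(s)=\frac12(1-\mathbb E\tanh^2T)$. This derivative lies between $\frac12(1-s-s^2)$ and $\frac12$. A new row adds $a^2$ to $\sum_js_j$ on average, so (6) gives, uniformly in $n\le2\nu$,
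$$
\mathcal I(n+1)-\mathcal I(n)=(1+o(1))\,a^2/2.\tag{7}
$$

Changing one design point changes $\sum_jI(s_j)$ and $\sum_js_j$ by $O(a^2)$. By the bounded-differences inequality, both have sub-Gaussian fluctuations on the scale $a^2\sqrt\nu=a\sigma$. Given the design and $\xi$, the variable $\imath$ is a Lipschitz function of the noise with constant $2(\sum_js_j)^{1/2}\le C\sigma$. Gaussian concentration therefore gives
$$
\mathbb P_0\{|\imath-\mathcal I(n)|>t\sigma\}\le4e^{-ct^2}.\tag{8}
$$

**Step 2: conditional normal approximation.** Under $\mathbb P_0$ and given $D_n$, the $\xi_j$ are independent with means $\tanh T_j$. Thus $\imath$ is conditionally a sum of independent terms. We estimate its conditional moments on the event (6), using $a\le\nu^{-\eta/2}$ and
$$
\sum_j\mathbb E_0[T_j^4\mid X]\le C\sum_js_j^2\le C\nu^{-\eta}\sigma^2 .
$$

- The conditional mean is $\sum_j(T_j\tanh T_j-\log\cosh T_j)$. Its terms lie in $[0,T_j^2/2]$ and are independent given the design. It therefore differs from $\mathcal I(n)$ by $O(\nu^{-\eta/2}\sigma)$ in $L^1$.
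- The conditional variance is $\sum_jT_j^2(1-\tanh^2T_j)$, which is within $\sum_jT_j^4$ of $\sum_jT_j^2$. It therefore differs from $na^2=(n/\nu)\sigma^2$ by $O(\nu^{-\eta/2}\sigma^2)$ in $L^1$.
- The third absolute central moments sum to at most $8\sum_j|T_j|^3$, which has mean $O(\nu^{-\eta/2}\sigma^2)$.

Apply the Berry–Esseen theorem when the conditional variance is at least $\sigma^2/2$, and bound the probability of the contrary event by Markov's inequality. Replacing the conditional mean and variance by $\mathcal I(n)$ and $\sigma^2$ gives
$$
\mathbb E_0\sup_t\Big|\mathbb P_0(\imath\le t\mid D_n)-\Phi\Big(\frac{t-\mathcal I(n)}\sigma\Big)\Big|\le C\big(\nu^{-\eta/2}+|n/\nu-1|\big).\tag{9}
$$

**Step 3: random lists.** Take a list of $e^L$ independent uniform words, independent of the context, and let $Z$ be the average of $e^{\imath(\xi)}$ over the list. We claim that, for every $q\in[0,1]$,
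$$
\mathbb E_0\min(1,|Z-q|)\le2e^{-J/2}+\mathbb P_0(L-J<\imath\le L+J)+\mathbb E_0\big|\mathbb P_0(\imath\le L-J\mid D_n)-q\big|,\tag{10}
$$
where the left side also averages over the list. To prove this, split the terms of $Z$ into three groups.

- Given $D_n$, the terms with $\imath(\xi)\le L-J$ contribute mean $\mathbb P_0(\imath\le L-J\mid D_n)$ and variance at most $e^{-J}$.
- The terms with $L-J<\imath(\xi)\le L+J$ contribute mean $\mathbb P_0(L-J<\imath\le L+J)$.
- A term with $\imath(\xi)>L+J$ exists with probability at most $e^{-J}$, by Markov's inequality and a union bound.

Together these give (10).

Define $z$ by $\Phi(-z)=p$, so that $z\sim\sqrt{2\kappa\log\nu}$. Draw the two lists at random with sizes
$$
|\mathcal C_0|=\lceil e^{\mathcal I(\nu)-z\sigma}\rceil,\qquad|\mathcal C_1|=\lceil e^{\sigma^2}\rceil,
$$
noting that $\mathcal I(\nu)\sim\sigma^2/2$ by (7). Let $Z_0,Z_1$ be the corresponding averages. For fixed lists, they are the densities of the context given $\theta=0$ and $\theta=1$. Hence
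$$
r(n)=\mathbb E_0\Psi(pZ_1,(1-p)Z_0),\qquad\Psi(s,t)=\frac{st}{s+t}.
$$
The function $\Psi$ is 1-Lipschitz in each argument and at most their minimum. Consequently,
$$
|r(n)-\Psi(p,(1-p)q)|\le\mathbb E_0|Z_1-1|+\mathbb E_0\min(1,|Z_0-q|).\tag{11}
$$
Also $\mathbb E_0|Z_1-1|\le2\mathbb E_0\min(1,|Z_1-1|)$, because $Z_1$ is nonnegative with mean one.

Consider the grid $n_i=\nu+i\omega$ for $|i|\le J$. Using (7), put
$$
t_i=\frac{\mathcal I(n_i)-\mathcal I(\nu)}{\sigma}=\frac{(1+o(1))\,i}{2\sqrt{\log\nu}},\qquad q_i=\Phi(-z-t_i).
$$
On this grid, both $J/\sigma$ and the right side of (9) are $O(p^3)$. We now average (11) over the lists and apply (10).

The $Z_1$ term is negligible by (8). The $Z_0$ term with $q=q_i$ is $O(p^3)$ by (9). At the endpoints, $|t_{\pm J}|\asymp\log^{3/2}\nu$. Thus (8) makes the $Z_0$ term negligible with $q=0$ at $i=J$, and with $q=1$ at $i=-J$.

By Markov's inequality and a union bound, with probability tending to one the lists satisfy
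$$
|r(n_i)-\Psi(p,(1-p)q_i)|\le Cp^2\quad(|i|\le J),\qquad d(n_{\pm J})\le Cp^2/\sigma.\tag{12}
$$
In addition, any two words in the combined list differ in at least $M/4$ coordinates, except with probability $\exp(O(\nu^\gamma)-M/8)=o(1)$. Fix lists with both properties.

**Step 4: conclusion.** Restore the spike. For $n\le2\nu$, Pinsker's inequality shows that this changes the joint law of $(\theta,D_n)$ in total variation by at most
$$
p\sqrt n\,\|\psi\|/2\le Cp^2/\sigma .
$$
The Bayes risk changes by no more than this amount, so (12) remains valid. Part 2 follows because $r$ is nonincreasing.

For part 1, the bound $\frac{d}{dy}\log\Phi(-y)\le-y$ gives
$$
q_i\le pe^{-zt_i}\quad(i\ge0),\qquad q_i\ge\min\{1/2,\ pe^{z|t_i|/2}\}\quad(i<0).
$$
Moreover $z|t_i|\ge c|i|$, and
$$
\Psi(p,(1-p)q)\le q,\qquad p-\Psi(p,(1-p)q)\le2p^2/q .
$$
Hence (12) yields $d(n_i)\le Cp(e^{-c|i|}+p)$. Monotonicity of $r$, the bound $d\le p$ and part 2 extend this estimate to all $n$.

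Finally, distinct tasks in the component are at distance at least $a$. By Lemma 1, least squares identifies the task except with probability $4\exp(\nu a^2-cna^2)$. Since $na^2\ge n^\gamma$ for $n\ge\nu$, part 3 follows. ∎

### B.3 Combining the components

We first check the covering condition. There are at most $4n\exp(N)$ tasks with $\nu\le n$. A task with $\nu>n$ is within $C\sqrt{N/n}$ of its label truncated to the digits $i\le\log^2n$. There are at most $2^{1+\log^2n}$ such truncated labels, so Assumption 1 holds.

Next, the context identifies $\nu$. Choose a constant $Q$ with $\mathbb P(\nu>n^Q)=O(n^{-b-1})$. The labels with $\nu\le n^Q$ are separated by at least $n^{-o(1)}$. Except with exponentially small probability, at least $n/4$ rows have $X_i\le1/3$. Lemma 1, applied to those rows, gives an estimator with $\mathbb P(\widehat\nu\ne\nu)=O(n^{-b-1})$.

Let $\mu_n^*=\mathbb E[\mu(x)\mid D_n,\nu]$. The estimate $\widehat\mu_n(x)$ is the best predictor of $\mu_n^*$ from $D_n$. Comparing it with the predictor that substitutes $\widehat\nu$ for $\nu$ gives
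$$
\mathbb E\{\widehat\mu_n(x)-\mu_n^*\}^2=O(n^{-b-1}).
$$
Within a component, let $\widehat\theta$ be the posterior mean of $\theta$. Its average variance given the task is at most $\mathbb E(\widehat\theta-\theta)^2=r(n)$. It is also at most $\mathbb E(\widehat\theta-p)^2=r(0)-r(n)$. It is therefore at most $d(n)$.

Put $\mathcal E_n=\sum_\nu w_\nu h_\nu^{2\beta}d_\nu(n)$, and note that $w_\nu h_\nu^{2\beta}p_\nu=c_*\nu^{-b-1}$ for a constant $c_*>0$. The preceding bounds give
$$
V_n\le2\mathcal E_n+O(n^{-b-1}),\qquad R_n=c_*\sum_{\nu>n}\nu^{-b-1}(1-p_\nu)+O(\mathcal E_n+n^{-b-1}).
$$
We split $\mathcal E_n$ into three ranges and apply Lemma 2.

- The terms with $\nu\le n/C$ contribute at most $\exp(-cN)$, by part 3.
- The other terms with $|n-\nu|\ge J_\nu\omega_\nu$ contribute $O(n^{-b-\gamma/2-\kappa})$, by part 2.
- In the remaining terms, $\nu/n\to1$ uniformly. By part 1, they contribute at most $Cn^{-b-1}\omega_n(1+J_np_n)=O(n^{-b-1}\omega_n)$.

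Thus $V_n=O(n^{-b}/\sqrt{N\log n})$ and $R_n\sim(c_*/b)n^{-b}$. Since $S_n=R_n-V_n$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Construction

For each level $l\ge1$, put
$$
\nu_l=\rho^l,\qquad a_l=\nu_l^{(\gamma-1)/2},\qquad L_l=\nu_la_l^2=\nu_l^\gamma,\qquad M_l=\nu_l^5 .
$$
Let $\mathcal G_l$ be a list of $\lceil e^{L_l}\rceil$ independent copies of the random function
$$
g(u)=\xi_{\lceil M_lu\rceil}\min\{1,\ M_l^2\operatorname{dist}(u,M_l^{-1}\mathbb Z)\},
$$
where the $\xi_i$ are independent uniform signs. The lists are independent across levels. Given the lists, the prior draws $g_l$ uniformly from $\mathcal G_l$, independently over $l$, and returns $\mu=\sum_la_lg_l$.

Take $\rho$ so large that $\sum_la_l\le1$ and, for every $j\ge1$,
$$
\sum_{l>j}a_l\le\frac{a_j}4,\qquad\prod_{l\le j}|\mathcal G_l|\le e^{2L_j},\qquad13\sum_{l>j}a_l^2\le\frac{a_j^2}{256}.
$$
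Each $g_l$ is bounded by one and $M_l^2$-Lipschitz. For $\beta<(1-\gamma)/20$ we have $\sum_la_lM_l^{2\beta}<\infty$, so the tasks lie in a $\beta$-Hölder ball. Truncating the series after the last level with $\nu_l\le n$ verifies Assumption 1.

Call a list *separated* if its entries are at pairwise distance at least one. This holds when every two entries disagree on at least a third of the cells. By Hoeffding's inequality, all lists are separated with probability at least $1-\sum_l4e^{2L_l-M_l/18}$, which is positive for large $\rho$.

### C.2 Stability of the estimate

Fix $n\in[2^{12}\nu_j,\,2^{-12}\nu_{j+1}]$. Write $\mu=H+T$, where $H=\sum_{l\le j}a_lg_l$ is the *head* and $T$ is the *tail*. Put $\tau=\sum_{l>j}a_l^2$, and note that $na_j^2\ge N$ and $L_{j+1}\ge N$.

Condition on separated lists at the levels $l\le j$ and on $H$. The deeper lists remain random. Let $X_0$ be an independent uniform query. We identify a function with its vector of values on the rows under consideration, and write $|\cdot|$ for the Euclidean norm.

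**Step 1: the design.** Except with probability $O(n^{-3})$, the following two properties hold.

(a) At every level $l>j$, the points $X_0,\dots,X_n$ lie in distinct cells, at distance at least $M_l^{-2}$ from the cell boundaries.

(b) Let $I$ be the set of all rows or one of the five training sets. Every other head $H'$ satisfies $|H'-H|^2\ge na_j^2/16$ on $I$.

Property (a) follows from a union bound, since $M_{j+1}\ge n^5$. For (b), suppose that the heads first differ at level $l$, and put $\Delta=H'-H$. Then $\|\Delta\|\ge a_l/2$ and $\|\Delta\|_\infty\le5a_l/2$. By Chernoff's bound, $\sum_{i\in I}\Delta(X_i)^2\ge|I|\,\|\Delta\|^2/2$ except with probability $e^{-cn}$. Now use $|I|\ge n/2$ and sum over the at most $e^{2N}$ heads.

Fix a design satisfying (a) and (b). By (a), the values of the deeper list entries at $X_0,\dots,X_n$ are independent uniform signs.

**Step 2: a fixed outcome vector.** Fix one of the sets $I$ and an index $t\in\{0,\dots,n\}\setminus I$. Call $w\in\mathbb R^I$ *admissible* if $|w|\le3\sqrt n$ and $\langle w,\Delta\rangle\le|\Delta|^2/4$ for every $\Delta=H'-H$. We claim that, for each fixed admissible $w$, the context with outcomes $H(X_i)+w_i$, $i\in I$, gives
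$$
|\widehat\mu(X_t)-H(X_t)|\le e^{-c_1N}\tag{13}
$$
with probability at least $1-e^{-c_1N}$ over the deeper lists, for some $c_1>0$.

Let $\operatorname{Av}$ denote the prior average over tails $T$, and define
$$
W(w)=\operatorname{Av}\,e^{\langle w,T\rangle-|T|^2/2},\qquad W_t(w)=\operatorname{Av}\,T(X_t)\,e^{\langle w,T\rangle-|T|^2/2}.
$$
Let $\overline W(w)$ be the expectation of $W(w)$ over the lists. For any vector $w$, Jensen's inequality and the sub-Gaussian bound for signs give
$$
e^{-n\tau/2}\le\overline W(w)\le e^{\tau|w|^2/2}.\tag{14}
$$

To compute second moments, draw two tails independently and condition on their list indices. If they share no index, they are independent. This case contributes at most $\overline W^2$ to $\mathbb EW^2$, and zero to $\mathbb EW_t^2$ because $t\notin I$.

Otherwise, let $l$ be their first shared level. This event has probability at most $e^{-L_l}$. At each row, the two tails take the values $\zeta+U$ and $\zeta+U'$, where $\zeta,U,U'$ are independent, $U$ and $U'$ have the same law, and $|\zeta|\le2a_l$. Different rows are independent. Set
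$$
F_i(s)=\mathbb E\exp\{w_i(s+U)-(s+U)^2/2\}.
$$
On the convex hull of the range of $\zeta$, the derivative of $\log F_i$ is at most $|w_i|+1$ in absolute value. Hoeffding's lemma and Jensen's inequality therefore give
$$
\prod_i\mathbb EF_i(\zeta)^2\le\overline W^2\exp\Big\{8a_l^2\sum_i(|w_i|+1)^2\Big\}\le\overline W^2e^{128na_l^2}\le\overline W^2e^{L_l/2}.
$$
Summing over $l>j$ shows that, whenever $|w|\le3\sqrt n$,
$$
\mathbb E(W/\overline W-1)^2\le2e^{-N/2},\qquad\mathbb E(W_t/\overline W)^2\le2e^{-N/2}.\tag{15}
$$

Up to a common factor, the true head has posterior weight $W(w)$. The other heads have total weight
$$
\Omega=\sum_{\Delta\ne0}e^{\langle w,\Delta\rangle-|\Delta|^2/2}\,W(w-\Delta).
$$
Admissibility, (b), (14) and the bound $|w-\Delta|\le5\sqrt n$ imply
$$
\mathbb E\Omega\le\overline W(w)\exp\{2L_j-na_j^2/64+13n\tau\}\le\overline W(w)\,e^{-N/128}.
$$
The left side of (13) is at most $(|W_t|+2\Omega)/W$. Markov's inequality and (15) now prove the claim.

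**Step 3: the observed and perturbed outcomes.** Put $r_i=Y_i-H(X_i)$. The joint law of $r$ and the deeper lists has density $W(r)/\overline W(r)$ relative to the product of its marginals. Also $\mathbb P(|r|>3\sqrt n)\le e^{-cn}$. By (15), the joint and product laws are within $e^{-cN}$ in total variation.

Every estimate computed by TabCUQ is a function of $r$, the lists and the multipliers. We may therefore work under the product law. Under this law, the $r_i$ are independent, centered and sub-Gaussian with variance proxy $1+\tau\le2$.

Consider $r$, its restrictions to the five training sets, and the $B$ vectors
$$
w^{(b)}=\big(v_{i,b}(r_i-\bar r)\big)_{i\le n},\qquad \bar r=n^{-1}\sum_ir_i .
$$
Each has the form $Pr$ for a linear contraction $P$ independent of $r$. For every $\Delta\ne0$, (b) gives
$$
\mathbb P\{\langle Pr,\Delta\rangle>|\Delta|^2/4\}\le e^{-|\Delta|^2/64}\le e^{-na_j^2/1024}.
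$$
There are at most $e^{2L_j}\le e^{na_j^2/2048}$ heads. Thus each of these vectors is admissible except with probability $e^{-cN}$, and each is independent of the deeper lists.

Take $B=\lfloor e^{c_2N}\rfloor$ with $c_2>0$ sufficiently small, and put $\delta=e^{-c_1N}$. By (13) and a union bound, all of the following hold except with probability $e^{-cN}$:

- the original estimate at $X_0$ is within $\delta$ of $H(X_0)$;
- each out-of-fold prediction $\widehat Y_i$ is within $\delta$ of $H(X_i)$;
- each context with outcomes $H+w^{(b)}$ gives an estimate at $X_0$ within $\delta$ of $H(X_0)$.

On this event, the outcomes used by TabCUQ differ from $H+w^{(b)}$ by at most $3\delta$ in each row. The derivative of (1) with respect to $Y_i$ is the posterior covariance of $\mu(x)$ and $\mu(X_i)$, which is at most one in absolute value. Hence every perturbed estimate is within $(3n+1)\delta$ of $H(X_0)$.

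For this budget and every smaller one, the interval therefore has length at most $C_\alpha n\delta$, where $C_\alpha$ depends only on $\alpha$. On the other hand, (a) gives
$$
|\mu(X_0)-H(X_0)|\ge\tfrac34a_{j+1}\ge\tfrac34\rho^{-1/2}\sqrt{N/n}.
$$

### C.3 Fixing the prior

Let $\mathcal F_n$ be the event that (a) fails, or that the original estimate or one of the $\lfloor e^{c_2N}\rfloor$ perturbed estimates is farther than $(3n+1)\delta$ from $H(X_0)$. We have shown that
$$
\mathbb P(\mathcal F_n\text{ and all lists are separated})=O(n^{-3})\qquad\text{for }n\in\mathcal N_\rho .
$$
These probabilities are summable, and separation has positive probability. By Fubini's theorem, we can fix separated lists such that
$$
\sum_{n\in\mathcal N_\rho}\mathbb P(\mathcal F_n\mid\mu,\ X_0=x)<\infty
$$
for $\pi$-almost every $\mu$ and almost every $x$. The terms of this series tend to zero. Outside $\mathcal F_n$, both inequalities in Theorem 3 hold for large $n$ and a sufficiently small $c>0$. ∎
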